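# An elementary proof of the uniform closeness of kernel and empirical distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cheng and Yang (2013) showed that the kernel estimator of a cumulative distribution function (cdf) is uniformly within $o_p(n^{-1/2})$ of the empirical cdf. They assume a cdf of Hölder smoothness $s\in(0,2]$, a bandwidth $h$ with $\sqrt n h^s\to0$, and a continuous symmetric probability kernel on $[-1,1]$. A short, self-contained proof is given under exactly these assumptions. The maximal deviation is expressed through $n$ sums, one for each observation, and Markov's inequality is applied to each sum. No weak convergence, chaining or empirical process inequality is used, and the convergence obtained is almost sure.

**Keywords:** bandwidth; confidence band; empirical distribution function; Hölder continuity; kernel

**AMS Subject Classifications:** 62G30; 62G20; 62G05

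## 1. Introduction

Let $X_1,X_2,\ldots$ be independent random variables with a continuous cdf $F$. The empirical cdf and the kernel distribution estimator (Nadaraya 1964; Yamato 1973) are

$$F_n(x)=n^{-1}\sum_{j=1}^n I\{X_j\le x\},\qquad \hat F(x)=n^{-1}\sum_{j=1}^n G\Big(\frac{x-X_j}{h}\Big),\tag{1}$$

where $h=h_n>0$ is a nonrandom bandwidth and $G(x)=\int_{-\infty}^xK(u)\,\mathrm du$ for a probability density $K$. Denote their maximal deviation by

$$\Delta_n=\sup_{x\in\mathbb R}|\hat F(x)-F_n(x)|.\tag{2}$$

Wang, Cheng and Yang (2013) proved that $\Delta_n=o_p(n^{-1/2})$ under Assumptions (A1)–(A3) below. The Kolmogorov confidence band may then be centred at the smooth function $\hat F$.

Their proof is brief because its probabilistic step is quoted. It takes from Donsker's theorem (Billingsley 1968) the asymptotic equicontinuity of $\sqrt n(F_n-F)$, that is, uniform control of all its short increments. That fact is the hard part of Donsker's theorem, and once it is granted only a bias calculation remains.

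Related results have a longer history. Almost sure closeness of $\hat F$ and $F_n$ goes back at least to Fernholz (1991); see Stute (1982) for almost sure bounds on the increments of the empirical process. Yukich (1992) and van der Vaart (1994) treat smoothed empirical processes over Donsker classes, and Mason and Swanepoel (2013) use empirical process theory to obtain limit laws uniform in the bandwidth. For bounded densities, Giné and Nickl (2009, 2010) derive exponential bounds for $\Delta_n$ and its wavelet analogue from Talagrand's inequality and entropy estimates. Adell, Alcalá and Sangüesa (2026) use the Dvoretzky–Kiefer–Wolfowitz inequality, but to bound $\hat F-F$ rather than $\hat F-F_n$.

The proof in this paper does not control increments of the empirical process at all. The supremum in Equation (2) is determined by the $n$ observations, and conditioning on one observation leaves a sum of independent, bounded terms. The bandwidth assumption makes the variance of these terms $o(n^{-1/4})$, which is small enough for a plain union bound. Apart from calculus, the only tool needed for convergence in probability is Markov's inequality.

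The ingredients are classical. The reduction to the observations is the textbook formula for computing a Kolmogorov–Smirnov statistic. Hjort and Walker (2026) note it for $\hat F-F_n$ as a way to compute a bandwidth, and they find the pointwise mean and variance for smooth densities, but they prove no uniform bound. The exponential moment estimate is the one behind Bernstein's inequality. Bahadur (1966) combined Bernstein's inequality with monotonicity and a union bound over a deterministic grid. Here the sample replaces the grid and an exact identity replaces the discretisation error. The contribution is the observation that these steps alone give the whole theorem.

Section 2 states the results, and the appendix contains the proofs. The estimator is unchanged, so the reader is referred to Wang, Cheng and Yang (2013) for implementation and simulations.

## 2. Main results

For $\nu\in\{0,1\}$ and $\delta\in(0,1]$, let $C^{(\nu,\delta)}(\mathbb R)$ consist of the $\nu$ times differentiable functions $\phi$ with

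$$\|\phi\|_{\nu,\delta}=\sup_{x\ne y}\frac{|\phi^{(\nu)}(x)-\phi^{(\nu)}(y)|}{|x-y|^\delta}<\infty .$$

The assumptions are those of Wang, Cheng and Yang (2013).

**(A1)** $F\in C^{(\nu,\delta)}(\mathbb R)$ for some $\nu\in\{0,1\}$ and $\delta\in(0,1]$.

**(A2)** $h=h_n>0$ and $\sqrt n\,h^{\nu+\delta}\to0$.

**(A3)** $K$ is a continuous, symmetric probability density that vanishes outside $[-1,1]$.

**Theorem 2.1.** *Under Assumptions* (A1)–(A3), $\sqrt n\,\Delta_n\to0$ *almost surely. In particular,*

$$\sup_{x\in\mathbb R}|\hat F(x)-F_n(x)|=o_p(n^{-1/2}).$$

The confidence band follows as in the original paper. Kolmogorov's (1933) theorem states that, for continuous $F$ and $t>0$,

$$P\Big\{\sqrt n\sup_x|F_n(x)-F(x)|\le t\Big\}\to L(t)=1-2\sum_{j=1}^\infty(-1)^{j-1}e^{-2j^2t^2}.$$

The suprema of $|\hat F-F|$ and $|F_n-F|$ differ by at most $\Delta_n$, so Slutsky's lemma gives the following corollary. Kolmogorov's theorem is used nowhere else.

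**Corollary 2.2.** *Under Assumptions* (A1)–(A3), *for* $\alpha\in(0,1)$ *and* $L_{1-\alpha}=L^{-1}(1-\alpha)$,

$$\lim_{n\to\infty}P\big\{|\hat F(x)-F(x)|\le L_{1-\alpha}/\sqrt n\ \text{ for all }x\in\mathbb R\big\}=1-\alpha .$$

One might suspect that the method is tied to Hölder smoothness. The next result, which is not needed for Theorem 2.1, shows that for continuous $F$ and kernels as in (A3) it applies whenever the conclusion is true. Write $b_n=\sup_x|E\hat F(x)-F(x)|$ for the maximal bias.

**Proposition 2.3.** *Let $F$ be continuous, let $K$ satisfy* (A3), *and let $h_n>0$ be any nonrandom sequence. The following are equivalent:* (i) $\sqrt n\,b_n\to0$; (ii) $\sqrt n\,\Delta_n\to0$ *almost surely;* (iii) $\sqrt n\,\Delta_n\to0$ *in probability.*

Bias conditions of type (i) are familiar from Yukich (1992) and van der Vaart (1994). The proposition is included for its elementary proof.

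## Appendix

Let $X$ have cdf $F$, and put $W(u)=G(u/h)-I\{u\ge0\}$. Then $|W|\le1$, $W$ vanishes outside $[-h,h]$, and

$$\hat F(x)-F_n(x)=n^{-1}\sum_{j=1}^nW(x-X_j).$$

Thus $b_n=\sup_x|EW(x-X)|$. Write also $\sigma_n^2=\sup_xEW^2(x-X)$.

### A.1. Proof of Theorem 2.1

*Step 1: reduction to the observations.* Since $F$ is continuous, the observations are almost surely distinct. They cut the line into $n+1$ intervals, on each of which $\hat F-F_n$ is nondecreasing, and $\hat F-F_n$ tends to $0$ at $\pm\infty$. Hence $\Delta_n$ is the largest modulus among the values and left limits of $\hat F-F_n$ at the observations.

Put $S_i=\sum_{j\ne i}W(X_i-X_j)$. As $G(0)=1/2$, the function $n(\hat F-F_n)$ has value $S_i-1/2$ and left limit $S_i+1/2$ at $X_i$. Therefore

$$n\Delta_n=\tfrac12+\max_{1\le i\le n}|S_i|.\tag{A.1}$$

*Step 2: Markov's inequality.* Let $\lambda=n^{-1/4}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, for every $x$,

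$$Ee^{\pm\lambda W(x-X)}\le1+\lambda b_n+\lambda^2\sigma_n^2\le\exp(\lambda b_n+\lambda^2\sigma_n^2).$$

Given $X_i=x$, the $n-1$ terms of $S_i$ are independent copies of $W(x-X)$. Hence $Ee^{\pm\lambda S_i}\le\exp(n\lambda b_n+n\lambda^2\sigma_n^2)$. Apply Markov's inequality to each of the $2n$ variables $e^{\pm\lambda S_i}$ and add the results. For every $\varepsilon>0$, this gives

$$P\Big\{\max_i|S_i|>\varepsilon\sqrt n\Big\}\le2n\exp\Big\{-n^{1/4}\big(\varepsilon-\sqrt n\,b_n-n^{1/4}\sigma_n^2\big)\Big\}.\tag{A.2}$$

*Step 3: the two moments.* Write $s=\nu+\delta$ and $M=\|F\|_{\nu,\delta}$. By (A2), $h\le1$ for large $n$. Since $E\hat F$ is the cdf of $X+hV$, where $V$ has density $K$ and is independent of $X$, the symmetry of $K$ gives

$$EW(x-X)=\int_0^1\{F(x+hv)-2F(x)+F(x-hv)\}K(v)\,\mathrm dv .$$

The expression in braces has modulus at most $2Mh^s$. For $\nu=0$ this is immediate from (A1). For $\nu=1$, the mean value theorem writes it as $hv\{F'(\xi)-F'(\zeta)\}$ with $|\xi-\zeta|\le2h$. Hence $b_n\le Mh^s$.

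Next, because $|W|\le1$ and $W$ vanishes outside $[-h,h]$,

$$EW^2(x-X)\le F(x+h)-F(x-h).$$

For $\nu=0$ this is at most $2Mh^\delta$. For $\nu=1$, each interval $(y,y+1)$ contains a point at which $F'$ equals $F(y+1)-F(y)\le1$. So $F'\le1+M$ everywhere, and the bound is at most $2(1+M)h$. In both cases $\sigma_n^2\le2(1+M)h^{s/2}$, since $h\le1$ and $s\le2$. By (A2),

$$\sqrt n\,b_n\le M\sqrt n\,h^s\to0,\qquad n^{1/4}\sigma_n^2\le2(1+M)(\sqrt n\,h^s)^{1/2}\to0 .$$

The right side of Equation (A.2) is therefore at most $2n\exp(-\varepsilon n^{1/4}/2)$ for large $n$. This tends to zero, so Equation (A.1) gives $\Delta_n=o_p(n^{-1/2})$. It is also summable, so the Borel–Cantelli lemma gives $\sqrt n\,\Delta_n\to0$ almost surely. ∎

### A.2. Proof of Proposition 2.3

Steps 1 and 2 used only (A3) and the continuity of $F$. Step 3 is replaced by the Landau-type inequality

$$\sigma_n^2\le2\kappa\sqrt{b_n},\qquad\kappa=\max K.\tag{A.3}$$

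To prove it, let $Q(u)=\int_{-\infty}^uW(t)\,\mathrm dt$. Since $W(-u)=-W(u)$ for $u\ne0$, both $Q$ and $W^2$ are even. For $u\le0$,

$$Q(u)=h\int_{-\infty}^{u/h}G(t)\,\mathrm dt\ge\frac h\kappa\int_{-\infty}^{u/h}G(t)K(t)\,\mathrm dt=\frac h{2\kappa}W^2(u).$$

Thus $W^2\le2\kappa Q/h$ everywhere. Moreover, $0\le Q\le h/2$ and $Q$ vanishes outside $[-h,h]$.

It follows that $q(x)=EQ(x-X)$ is nonnegative with $\int q\le h^2$. By Fubini's theorem, $q(y)-q(x)=\int_x^yEW(t-X)\,\mathrm dt$, so $q$ is Lipschitz with constant $b_n$. If $b_n>0$, the region under its graph contains a triangle of height $q(x)$ and base $2q(x)/b_n$, whence $q(x)^2/b_n\le h^2$. If $b_n=0$, then $q$ is constant and integrable, hence zero. In both cases $q\le h\sqrt{b_n}$, and Equation (A.3) follows.

If (i) holds, Equation (A.3) gives $n^{1/4}\sigma_n^2\to0$. Then (ii) follows from Equations (A.1) and (A.2) as before. Clearly (ii) implies (iii).

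Finally, suppose that (i) fails, so that $\sqrt n\,b_n\ge\varepsilon>0$ along a subsequence. Choose $x_n$ with $|EW(x_n-X)|\ge b_n/2$. Chebyshev's inequality for $\hat F(x_n)-F_n(x_n)$ and Equation (A.3) give, along this subsequence,

$$P\{\Delta_n\le b_n/4\}\le\frac{16\sigma_n^2}{nb_n^2}\le\frac{32\kappa}{nb_n^{3/2}}\le\frac{32\kappa}{\varepsilon^{3/2}n^{1/4}}\to0 .$$

Hence $P\{\sqrt n\,\Delta_n>\varepsilon/4\}\to1$ along the subsequence, and (iii) fails. ∎
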